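\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemapp}{Lemma}
\renewcommand{\thelemapp}{A.\arabic{lemapp}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Exact Inference for Misspecified GMM:\\ A Deconvolved Permutation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treating the errors in a model's moment conditions as exchangeable permits inference on true, rather than pseudo-true, parameters. The existing theory requires many moments, strong identification, fourth moments of the errors, and the absence of influential moment conditions. I show that valid inference needs none of these conditions, and that dropping them costs no asymptotic power. In the Gaussian model for the sample moments and their Jacobian, with arbitrary known covariance, I construct tests whose null rejection probability equals the nominal level exactly, for every number of moments, every Jacobian, and every exchangeable error distribution. The construction adds noise to make the moments exchangeable, permutes them, and then removes the noise with a signed deconvolution kernel. As the number of moments grows, the test reaches the same decision as an oracle who knows the null distribution of the statistic, whether or not that distribution is normal. For a scalar parameter, I derive the power envelope against Gaussian alternatives, from many weak moments through strong identification, and show that a single exact test attains it.

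\medskip
\noindent\textbf{Keywords:} Misspecification, exchangeability, weak identification, similar tests.

\noindent\textbf{JEL codes:} C12, C14, C26, C52.
\end{abstract}
\newpage

Few researchers who fit an overidentified model by the generalized method of moments (GMM) believe that its $m$ moment conditions hold exactly. They would like a confidence set for the true parameter that allows for specification error, and they would like the overidentifying restrictions to reveal how much allowance is needed. When the errors are only known to lie in a convex symmetric set, there is little scope for such learning (Armstrong and Koles\'ar, 2021). Kline (2026) shows that it becomes possible once the errors are treated as exchangeable. He estimates their mean and variance and builds an empirical Bayes (EB) estimator whose standard errors account for misspecification.

His inferences rest on four conditions: $m$ diverges, identification is strong, the errors have bounded fourth moments, and no moment condition is influential. Each can fail in practice. Structural models often match a handful of moments, and their estimates can be sensitive to just a few of them. Identification is a particular concern. In an instrumental variables (IV) model, allowing the errors a common mean discards the average first stage, leaving only its variation across instruments. Kline's Remark 2 leaves open the case where this variation is small.

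Exchangeability suggests a permutation test, which would need none of the four conditions. The obstacle is that the exchangeable objects are unobserved. The researcher sees them through sampling noise that is heteroscedastic, correlated across moments, and correlated with the estimated Jacobian. The observed moments therefore cannot be permuted. Nor can the Jacobian be conditioned away as in Moreira (2003), because the usual conditioning statistic is contaminated by the specification errors.

This paper shows that exact tests nevertheless exist and lose nothing to first order. I add noise to the data until they are exchangeable, and then run a permutation test in which each permuted statistic is represented by a deconvolution kernel instead of a point mass. The kernel takes negative values, so the resulting ``rejection probability'' can fall outside $[0,1]$. Its permutation average is still exactly the nominal level $\alpha$. The central step is to show that averaging over the added noise returns it to $[0,1]$ for \emph{every} realization of the data.

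There are two main results. Theorem \ref{thm:exact} converts any statistic in a large linear-quadratic class into an exactly similar test. It also bounds the probability that this test disagrees with an oracle who knows the Jacobian and the unordered values of the errors. For the leading statistics the bound vanishes uniformly over all Jacobians and all exchangeable distributions. Theorem \ref{thm:envelope} derives the power envelope for a scalar parameter under general heteroscedasticity and dependence, and exhibits one exact test that attains it under both strong and many-weak identification. Where the EB Wald test is justified, the two tests agree asymptotically.

Three lines of earlier work are closest. First, Andrews, Barnhard, and Carlson (2026) obtain correct average coverage at fixed $m$ when the Jacobian is known and the prior on the errors is rotation invariant. I obtain fixed-$m$ coverage under exchangeability, which allows a nonzero mean, and with an estimated Jacobian.

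Second, several papers combine many or weak instruments with violations of the IV model. Koles\'ar et al.\ (2015) and Koles\'ar (2018) treat the homoscedastic case. Zhao et al.\ (2020) and Patel, Lane, and Burgess (2024) use Gaussian direct effects with mean zero, the latter by inserting an estimated overdispersion parameter into the statistic of Kleibergen (2005). Yap (2024) allows for heterogeneous effects. These procedures rely on approximations in the number of instruments or on a plug-in variance, and none is exact under exchangeability.

Third, the individual devices have precedents. Li and Fithian (2021), building on Tian and Taylor (2018), add Gaussian noise to whiten an estimator and show how costly doing so can be. Ma, Wang, and Wu (2023) add noise to IV summary statistics and average it out. Deconvolution kernels are due to Stefanski and Carroll (1990). Permutation tests in regression are exact when the entire error is exchangeable (Lei and Bickel, 2021), and studentized permutation tests can remain asymptotically valid when it is not (Chung and Romano, 2013). The search for similar tests when conditioning fails goes back to Linnik (1968). To my knowledge, the signed permutation test and its positivity are new.

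The results have limits. Exactness refers to the Gaussian model of the moments, as is customary in the study of weak instruments. The deconvolution is used only above a threshold number of moments, which my proof makes very large, and the convergence to the oracle is logarithmic. Below the threshold the test is exact but pays for the added noise. The contribution is to settle what is attainable, and I make no claim about the best tuning at moderate $m$.

Section \ref{sec:prelim} sets up the testing problem. Section \ref{sec:noise} examines what adding noise achieves on its own. Section \ref{sec:test} constructs the deconvolved test, and Section \ref{sec:envelope} derives the power envelope. Section \ref{sec:conclusion} concludes.

\section{GMM preliminaries}\label{sec:prelim}

Let $g:\mathbb{R}^p\to\mathbb{R}^m$ be the population moments and $\hat g$ their sample analog from $n$ observations. At the true parameter $\theta_0$, the specification errors are $b:=\sqrt n\,g(\theta_0)$. To test a hypothesized value $\theta$, stack the scaled moments and their Jacobian:
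\[
Y:=(r',x')',\qquad r:=\sqrt n\,\hat g(\theta),\qquad x:=\sqrt n\,\mathrm{vec}\,\nabla_\theta\hat g(\theta).
\]
Let $\nu=(u',\gamma')'$ be the population counterpart of $Y$.

\begin{assumption}[Gaussian moments]\label{a:gauss}
$Y=\nu+\varepsilon$, where $\varepsilon\sim N(0,\Omega)$ is independent of $\nu$. The matrix $\Omega$ is known and positive definite, with $\|\Omega\|_2\le1$.
\end{assumption}

The bound on $\Omega$ is a choice of units. I write $V$, $\Omega_{xr}$, and $\Omega_{xx}$ for its blocks, with $V$ the noise covariance of $r$. The null hypothesis is
\[
H_0:\quad u=b\ \text{ is exchangeable conditional on }\gamma .
\]
No bound is placed on $b$, so misspecification may be local or global. No rank condition is placed on $\gamma$. The hypothesis does require the ordering of the errors to be unrelated to the Jacobian, as it is for exchangeable exclusion violations in linear IV (Kline's Example 2). In Kline's limiting model the Jacobian is a known matrix $G$. That case is covered by deleting $x$ from $Y$.

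For a permutation matrix $\pi$ and $y=(r',x')'$, write $\pi y:=((\pi r)',x')'$. Let $E_\pi$ denote the average over all $m!$ permutations, and let $P_\nu$ be the law of $\pi\nu+\varepsilon$ for uniformly random $\pi$. Every null distribution is a mixture of the $P_\nu$. A \emph{test} is a function $\phi(y)\in[0,1]$ giving the probability of rejection. It is \emph{similar} at level $\alpha\in(0,1)$ if $E_\nu\phi(Y)=\alpha$ for every $\nu$. Inverting similar tests over $\theta$ gives a confidence set with coverage exactly $1-\alpha$, even conditional on the order statistics of $b$.

Throughout, $Q:=I_m-1_m1_m'/m$ and $\sigma^2:=\|Qb\|^2/(m-1)$. The $(m-1)\times m$ matrix $D$ satisfies $D1_m=0$ and $DD'=I_{m-1}$.

\begin{example}[Two familiar scores]
Let $p=1$, and suppose the noise pairs are independent across moments, with variances $1/2$ and correlation $\varrho\ne0$. The score behind Kline's bias-corrected estimator is $x'Qr$. Kleibergen's orthogonalization replaces $x$ by $x-\varrho r$. Under the null,
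\[
E_\nu[x'Qr]=(m-1)\varrho/2,\qquad E_\nu[(x-\varrho r)'Qr]=-(m-1)\varrho\sigma^2 .
\]
For fixed $\sigma^2>0$, both have standard deviations of order $(m+\|Q\gamma\|^2)^{1/2}$. Neither is correctly centered unless $\|Q\gamma\|$ is much larger than $m$.
\end{example}

\begin{rem}[Non-Gaussian noise and estimated covariance]
Suppose the actual noise $\varepsilon_n$ is coupled to an $\varepsilon$ obeying Assumption \ref{a:gauss}, and that $\hat\Omega$ is a covariance estimate independent of $(\nu,\varepsilon)$. Add independent $N(0,\iota^2I)$ noise to the data and apply a similar test designed for the covariance $\hat\Omega+\iota^2I$. Its null rejection probability is within
\[
E\min\{1,\|\varepsilon_n-\varepsilon\|/\iota\}+E\min\{1,2\|\hat\Omega-\Omega\|_F/\iota^2\}
\]
of $\alpha$. By Pinsker's inequality, the two terms bound the total variation cost of replacing $\varepsilon_n$ by $\varepsilon$ and then $\Omega$ by $\hat\Omega$. The bound does not involve $b$ or $\gamma$.
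\end{rem}

\section{The limits of adding noise}\label{sec:noise}

Let $\Gamma:=I-\Omega$, draw $\eta\sim N(0,\Gamma)$ independently of the data, and set $Z:=Y+\eta$.

\begin{prop}\label{prop:noise}
Suppose Assumption \ref{a:gauss} holds.

(i) If $\psi$ is bounded and $E_\pi\psi(\pi z)=\alpha$ for all $z$, then $E_\nu\psi(Z)=\alpha$ for all $\nu$. In particular, every randomized permutation test applied to $Z$ is similar.

(ii) No level-$\alpha$ test has power above $\min\{1,\alpha m!\}$. Suppose $p=1$ and $u=b+\Delta\gamma$, where $\Delta>0$, $\gamma=a\gamma_0$, and $\gamma_0$ has distinct entries. Then the one-sided permutation test based on $x'Qr$, applied to $Z$, attains this bound as $a\to\infty$.
\end{prop}
\begin{proof}
The total noise $\varepsilon+\eta$ is $N(0,I)$, so $\pi Z$ and $Z$ have the same law under $P_\nu$. This gives (i). The law of $\nu+\varepsilon$ is at most $m!$ times $P_\nu$, which gives the bound in (ii). As $a\to\infty$, the permuted statistic divided by $a^2$ converges to $\Delta\gamma_0'Q\pi\gamma_0$, which is uniquely maximized at the identity.
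\end{proof}

Four moments thus suffice for an informative one-sided test at the 5\% level. However, adding noise makes every moment as imprecise as the worst one. Suppose the Jacobian is known, $\sigma^2=0$, and nearly all moments have noise variance $v<1$. The test then uses about a fraction $v$ of the available information. Averaging the test over $\eta$ does not help, since averaging leaves the power function unchanged.

\section{A deconvolved permutation test}\label{sec:test}

\subsection{Test statistics}

I consider statistics $T(y)\in\mathbb{R}^d$ and tests that reject for large $\Psi(T)$. Here $\Psi(t)=\|t\|$ or, for a one-sided test with $d=1$, $\Psi(t)=t$. The dimensions $d$ and $p$ are fixed.

\begin{assumption}[Centered linear-quadratic statistic]\label{a:stat}
$T$ is not constant, and for $i=1,\dots,d$,
\[
T_i(y)=a_{0i}+(a_i+W_ix)'r+\tfrac12r'B_ir,
\]
where $1_m'a_i=0$, $1_m'W_i=0$, and $B_i$ is symmetric with $B_i1_m=0$ and $\tr B_i=0$.
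\end{assumption}

These restrictions give $E_\pi T_i(\pi y)=a_{0i}$, so the null mean of $T$ is free of $\nu$. The class contains the leading terms of Kline's two estimators, the score $x'Qr$, and the efficient score of Section \ref{sec:envelope}.

Let $A_i$ be the Hessian of $T_i$, and let $w:=\max_i(\|W_i\|_2+\|B_i\|_2)$. With $\|\cdot\|_4$ the $\ell_4$ norm, define the permutation-invariant scale $s(y)>0$ by
\[
s(y)^2:=\sum_i\|a_i+W_ix\|^2+w^2\big(m+\|Qr\|^2\big)+\sqrt m\,\|Qr\|_4^2\sum_i\|B_i\|_2^2 .
\]
Finally, set
\[
\tilde T_i(z):=T_i(z)-\tfrac12\tr(A_i\Gamma),\qquad
U(z)_{ij}:=\frac{\nabla T_i(z)'\Gamma\nabla T_j(z)-\tfrac12\tr(A_i\Gamma A_j\Gamma)}{s(z)^2}.
\]
Given $Y$, the statistic $\tilde T(Z)$ is unbiased for $T(Y)$, and $s(Z)^2U(Z)$ is unbiased for the variance that $\eta$ adds to it.

\subsection{Construction}

Fix a symmetric Schwartz probability density $\kappa$ on $\mathbb{R}^d$ whose Fourier transform $\hat\kappa$ is supported in the unit ball. For $m\ge3$, let $h:=(\log m)^{-1/3}$ and $\delta:=\min\{\alpha,1-\alpha\}/\log m$. For a symmetric matrix $U$, define the deconvolution kernel and its location-scale version
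\[
k_U(t):=(2\pi)^{-d}\int e^{-\mathrm{i}\xi't}\,\hat\kappa(h\xi)\,e^{\xi'U\xi/2}\,d\xi,\qquad
k(t;t_0,s,U):=s^{-d}k_U\Big(\frac{t-t_0}{s}\Big).
\]
The kernel is real and integrates to one. When $U$ is positive semidefinite, convolving $k_U$ with $N(0,U)$ gives the density $\kappa_h(t):=h^{-d}\kappa(t/h)$.

The signed counterparts of the observed statistic and of its permutation distribution function are
\[
f(t;z):=k\big(t;\tilde T(z),s(z),U(z)\big),\qquad
F(q;z):=E_\pi\int_{\Psi(t)\le q}f(t;\pi z)\,dt .
\]
Let $\rho_0:\mathbb{R}\to[0,1]$ equal zero below $1-\alpha-\delta$, equal one above $1-\alpha+\delta$, and be linear in between. Set $\rho:=\delta\alpha+(1-\delta)\rho_0$, so that $\int_0^1\rho=\alpha$. The proposed test is
\begin{equation}\label{eq:test}
\phi_T(y):=E\,\psi_T(y+\eta),\qquad
\psi_T(z):=\int\rho\big(F(\Psi(t);z)\big)\,f(t;z)\,dt .
\end{equation}
Below a threshold $m_0$, I instead take $\psi_T$ to be the ordinary randomized permutation test based on $\Psi(\tilde T)$.

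\begin{lem}\label{lem:identity}
The function in \eqref{eq:test} satisfies $E_\pi\psi_T(\pi z)=\alpha$ for every $z$.
\end{lem}
\begin{proof}
The function $F:=F(\cdot\,;z)$ is unchanged when $z$ is permuted. It is absolutely continuous, with $F(-\infty)=0$ and $F(\infty)=1$. Therefore
\[
E_\pi\psi_T(\pi z)=\int\rho(F(q))F'(q)\,dq=\int_0^1\rho=\alpha .
\]
The middle equality is the chain rule for an antiderivative of $\rho$. It does not require $F$ to be monotone.
\end{proof}

\subsection{Exactness and the oracle property}

The benchmark is the infeasible test $\phi^\circ_\nu:=\mathbf 1\{\Psi(T(Y))>q_\nu\}$, where $q_\nu$ is the exact $1-\alpha$ quantile of $\Psi(T(Y))$ under $P_\nu$. This oracle adds no noise and uses no approximation. Let
\[
\cQ_\nu(a):=\sup_qP_\nu\{q\le\Psi(T(Y))\le q+a\}.
\]

\begin{thm}\label{thm:exact}
There are constants $m_0$ and $C$, depending only on $(\alpha,d,p,\kappa)$, such that the following hold under Assumptions \ref{a:gauss} and \ref{a:stat}.

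(i) For every $m$, $0\le\phi_T(y)\le1$ for all $y$, and $E_\nu\phi_T(Y)=\alpha$ for all $\nu$.

(ii) For every $m\ge m_0$ and every $\nu$,
\[
E_\nu|\phi_T-\phi^\circ_\nu|\le C\Big\{\sqrt h+\cQ_\nu\big(\sqrt h\,s(\nu)\big)\Big\}.
\]
\end{thm}
\begin{proof}
See appendix.
\end{proof}

The reason for positivity is that $\eta$ affects the two factors in $\psi_T$ very differently. It moves the observed statistic by an amount of order $s$. It moves the permuted statistics in nearly orthogonal directions, so $F$ barely changes. Averaging over $\eta$ therefore acts almost entirely on $f$, and turns it into a probability density concentrated near $T(Y)$. The margin $\delta$ absorbs the error in this argument.

Part (ii) asks only that the null distribution not pile up on intervals much shorter than $s(\nu)$. For the leading statistics, sampling noise guarantees this.

\begin{cor}\label{cor:uniform}
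Suppose Assumption \ref{a:gauss} holds with $\lambda_{\min}(\Omega)\ge c>0$. Then $\sup_\nu E_\nu|\phi_T-\phi_\nu^\circ|\to0$ as $m\to\infty$ in each of the following cases:

(i) $T=Ar$, where $A1_m=0$ and $AA'$ has a bounded condition number;

(ii) $p=1$ and $T=a_0+x'Qr$.
\end{cor}
\begin{proof}
See appendix.
\end{proof}

The supremum is unrestricted. A few errors may dwarf the rest, the Jacobian may be zero, and $A$ may load on only two moments. The null distribution can then be far from normal. Agreement with the oracle extends to contiguous alternatives. These include every shift of $u$ by a vector $v$ with $\|Qv\|=O(1)$, because both tests depend on $r$ only through $Qr$.

\subsection{Estimating hyperparameters}

Efficient weights depend on the dispersions $\omega^2$ of $u$ and $\tau^2$ of $\gamma$. These can be estimated without disturbing exactness. With $Q$ applied to each column of the Jacobian, define
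\[
\ell(y):=\big(\log(1+\|Qr\|^2/m),\ \log(1+\|Qx\|^2/m)\big),\qquad \hat l:=\ell(Z)+m^{-1/4}\xi,
\]
where $\xi\sim N(0,I_2)$ is an independent draw. Each $l\in\mathbb{R}^2$ encodes the hyperparameters
\[
\omega^2_l:=\max\{0,e^{l_1}-2\},\qquad\tau^2_l:=\max\{0,e^{l_2}-2\}.
\]
Given a measurable family of statistics $T_l$, let $\hat\phi(y):=E[\psi_{T_{\hat l}}(Z)\mid Y=y]$.

\begin{prop}\label{prop:tune}
Suppose Assumption \ref{a:gauss} holds and each $T_l$ obeys Assumption \ref{a:stat}. The constant $m_0$ can be chosen so that:

(i) For every $m$, $\hat\phi$ is a similar test.

(ii) Suppose that, along a sequence of laws for $Y$, $E\|\ell(Z)-l^*\|=O(m^{-1/2})$ for nonrandom $l^*$. If tests $\phi^\circ$ satisfy $E|\phi_{T_l}-\phi^\circ|\to0$ for every nonrandom sequence with $l-l^*\to0$, then $E|\hat\phi-\phi^\circ|\to0$. The first condition holds along any sequence $P_\nu$, with $l^*=(\log(2+\sigma^2),\log(2+\|Q\gamma\|^2/m))$.
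\end{prop}
\begin{proof}
See appendix.
\end{proof}

By Proposition 3(ii) of Kline (2026), the EB estimator is first-order equivalent to efficient GMM on the differenced moments. Up to sign, its studentized leading term is
\[
T_{EB}(\sigma^2):=(G'D'\Sigma^{-1}DG)^{-1/2}G'D'\Sigma^{-1}Dr,\qquad\Sigma:=DVD'+\sigma^2I_{m-1}.
\]

\begin{cor}\label{cor:eb}
Suppose Assumption \ref{a:gauss} holds, $G$ is known, $DG$ has rank $p$, and $\lambda_{\min}(V)\ge c>0$. Let $\hat\phi$ be built from $T_l=T_{EB}(\omega_l^2)$, and let $\phi_\nu^\circ$ be the oracle test for $T_{EB}(\sigma^2)$. Then $E_\nu|\hat\phi-\phi_\nu^\circ|\to0$ along every sequence with $\sigma^2=O(1)$.
\end{cor}
\begin{proof}
See appendix.
\end{proof}

Whenever $T_{EB}$ is asymptotically standard normal under $P_\nu$, the oracle is equivalent to the EB Wald test, and so is $\hat\phi$. When normality fails, $\hat\phi$ continues to track the correct critical value.

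\section{The power envelope}\label{sec:envelope}

Theorem \ref{thm:exact} takes the statistic as given. This section asks which statistic is best when the Jacobian is estimated. I take $p=1$ and moments that are linear in $\theta$, so that $u=b+\Delta\gamma$ with $\Delta:=\theta-\theta_0$.

\subsection{The efficient score}

For hyperparameters $(\omega^2,\tau^2)$, define
\[
\Sigma:=DVD'+\omega^2I,\qquad H:=D\Omega_{xr}D'\Sigma^{-1},\qquad S:=D\Omega_{xx}D'+\tau^2I-H\Sigma H' .
\]
Let $\dot r:=\Sigma^{-1}Dr$ and $\dot x:=S^{-1}(Dx-HDr)$, and form the two scores
\[
K_1:=\dot r'\dot x,\qquad K_2:=\tfrac12\big(\|\dot r\|^2-\tr\Sigma^{-1}\big)-\dot r'H'\dot x .
\]
Suppose $u$ and $\gamma$ are independent, with i.i.d.\ normal entries of variances $\omega^2$ and $\tau^2$. Then $\dot r\sim N(0,\Sigma^{-1})$ and $\dot x\sim N(0,S^{-1})$ are independent, and the covariance matrix of the scores has entries
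\[
I_{11}=\tr(\Sigma^{-1}S^{-1}),\quad I_{12}=-\tr(\Sigma^{-1}S^{-1}H),\quad I_{22}=\tfrac12\tr\Sigma^{-2}+\tr(\Sigma^{-1}H'S^{-1}H).
\]
Set
\begin{equation}\label{eq:score}
T^*(\omega^2,\tau^2):=\frac{K_1-\beta K_2}{\sqrt{\cI}},\qquad\beta:=\frac{I_{12}}{I_{22}},\qquad\cI=\cI(\omega^2,\tau^2):=I_{11}-\frac{I_{12}^2}{I_{22}} .
\end{equation}
The score $K_1$ is a version of Kleibergen's, with an inflated moment variance and shrinkage weights on the Jacobian. It is generally off center when $\omega^2$ is wrong. Subtracting $\beta K_2$ removes this dependence exactly, and the appendix shows that $T^*$ obeys Assumption \ref{a:stat}. Let $\phi^*$ be the one-sided test of Proposition \ref{prop:tune} built from $T_l=T^*(\omega_l^2,\tau_l^2)$.

\subsection{Optimality}

As in Andrews, Moreira, and Stock (2006), I evaluate power by averaging over nuisance parameters. The distributions below serve only as weights for power. Similarity is still required at every $\nu$.

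\begin{assumption}[Local alternatives]\label{a:alt}
As $m\to\infty$, with all parameters allowed to vary with $m$:

i) $\lambda_{\min}(\Omega)\ge c>0$.

ii) $b\sim N(\bar\mu1_m,\bar\sigma^2I)$ and $\gamma\sim N(\bar\gamma1_m,\tau^2I)$ are independent.

iii) $\omega^2:=\bar\sigma^2+\Delta^2\tau^2=O(1)$, and $\Delta\tau^2\,\cI(\omega^2,\tau^2)^{1/2}\to\lambda\in[0,\infty)$.
\end{assumption}

Condition (i) places no sparsity or Kronecker structure on $\Omega$. The strength of identification $\tau^2$ may vanish, stay bounded, or diverge.

\begin{thm}\label{thm:envelope}
Under Assumption \ref{a:gauss}, the test $\phi^*$ is similar for every $m$. Moreover:

(i) Under Assumption \ref{a:alt}, every sequence of similar tests has limiting power at most $\Phi(\lambda-z_{1-\alpha})$. If $\sqrt m\min\{\omega^2,\tau^2\}\to\infty$, the bound applies to all level-$\alpha$ tests.

(ii) Under Assumption \ref{a:alt}, the power of $\phi^*$ converges to $\Phi(\lambda-z_{1-\alpha})$.

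(iii) Under Assumption \ref{a:alt}.i, let $\nu$ be any nonrandom sequence with $\|Q\gamma\|^2/m\to\infty$ and $\|Qb\|_4^4=O(m)$. Then $E_\nu|\phi^*-\phi_\nu^\circ|\to0$, where $\phi^\circ_\nu$ is the one-sided oracle test for $T_{EB}(\sigma^2)$ with $G=\gamma$.
\end{thm}
\begin{proof}
See appendix.
\end{proof}

The test $\phi^*$ uses none of the parameters of the weights. It is therefore asymptotically most powerful against all of these alternatives at once. Part (iii) shows that protection against weak identification costs nothing when identification turns out to be strong.

The proof shows that $\cI$ is of order $m/(1+\tau^2)$. With many weak moments, a similar test can have nontrivial power against a fixed $\Delta$ only if $m\tau^2$ is at least of order $\sqrt m$. This is the boundary of Mikusheva and Sun (2022), applied to the dispersion of the first stage. The average first stage $\bar\gamma$ does not enter the envelope, so a large conventional $F$-statistic is no evidence of strong identification here.

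\section{Conclusion}\label{sec:conclusion}

Exchangeable specification errors permit exact inference on true parameters with any number of moments and any strength of identification. Exactness has no first-order cost: the exact test matches an oracle that knows the null distribution and, with the right score, attains the power envelope.

Three questions remain. The tests concern the full parameter vector, and inference on a component by projection is conservative. The envelope is for Gaussian weights, and other weights may favor statistics outside the linear-quadratic class. Finally, it would be useful to know how much deconvolution is compatible with positivity at the values of $m$ found in applications. As in Kline (2026), the researcher must also scale the moments so that exchangeability is credible.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
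\item Andrews, D., M. Moreira, and J. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74.
\item Andrews, I., H. Barnhard, and J. Carlson (2026). True and pseudo-true parameters. arXiv:2604.15563.
\item Armstrong, T., and M. Koles\'ar (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12.
\item Carbery, A., and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. \emph{Mathematical Research Letters} 8.
\item Chung, E., and J. Romano (2013). Exact and asymptotically robust permutation tests. \emph{Annals of Statistics} 41.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73.
\item Kline, P. (2026). Repairing locally misspecified GMM: An empirical Bayes approach. arXiv:2608.23925.
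\item Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics} 204.
\item Koles\'ar, M., R. Chetty, J. Friedman, E. Glaeser, and G. Imbens (2015). Identification and inference with many invalid instruments. \emph{Journal of Business \& Economic Statistics} 33.
\item Lei, L., and P. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.
\item Li, X., and W. Fithian (2021). Whiteout: When do fixed-X knockoffs fail? arXiv:2107.06388.
\item Linnik, Yu. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Ma, X., J. Wang, and C. Wu (2023). Breaking the winner's curse in Mendelian randomization: Rerandomized inverse variance weighted estimator. \emph{Annals of Statistics} 51.
\item Mikusheva, A., and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.
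\item Moreira, M. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71.
\item Nourdin, I., and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Patel, A., J. Lane, and S. Burgess (2024). Weak instruments in multivariable Mendelian randomization: Methods and practice. arXiv:2408.09868.
\item Stefanski, L., and R. Carroll (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21.
\item Tian, X., and J. Taylor (2018). Selective inference with a randomized response. \emph{Annals of Statistics} 46.
\item Yap, L. (2024). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.
\item Zhao, Q., J. Wang, G. Hemani, J. Bowden, and D. Small (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. \emph{Annals of Statistics} 48.
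\end{list}

\appendix
\section{Proofs}

\subsection*{Notation and preliminary bounds}

Through the proof of Theorem \ref{thm:exact}, $C$ denotes a constant and $L$ a positive sequence of order $m^{o(1)}$. Both depend only on $(\alpha,d,p,\kappa)$ and may change from line to line. Note that $1/\delta\le L$.

Call $e$ an \emph{admissible noise} if it is centered Gaussian with covariance at most $I$. The Gaussian Poincar\'e inequality then gives $\Var\chi(e)\le E\|\nabla\chi(e)\|^2$ for any $C^1$ function $\chi$.

\medskip\noindent\textbf{The scale.} The definitions give $\|A_i\|_2\le w$, $\|\nabla T_i(y)\|\le Cs(y)$, and $s(y)\ge w\sqrt m$. By the triangle inequality,
\begin{equation}\label{eq:slip}
|s(y+e)-s(y)|\le Cw\big(\|e\|+m^{1/4}\|Qe\|_4\big).
\end{equation}
The numerator of $U(z)$ is at most $Cs(z)^2$, and its gradient is at most $Cws(z)$. Since $\|Qe\|_4\le\|e\|$, it follows that
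\begin{equation}\label{eq:lip}
\|U(z)\|_2\le C,\qquad \log s\text{ and }U\text{ are Lipschitz with constant }Cm^{-1/4}.
\end{equation}
For an admissible noise, \eqref{eq:slip} shows that
\begin{equation}\label{eq:R}
R:=\max\Big\{\frac{s(y+e)}{s(y)},\frac{s(y)}{s(y+e)}\Big\}\le1+C\big(m^{-1/2}\|e\|+m^{-1/4}\|Qe\|_4\big).
\end{equation}
Hence each moment of $R$ is bounded uniformly in $y$ and $m$. When $w=0$, both $s$ and $U$ are constant and these statements are trivial.

\medskip\noindent\textbf{The kernel.} The integrand defining $k_U$ is smooth and supported on $\|\xi\|\le1/h$. For $\|U\|_2\le C$, its derivatives of any fixed order are at most $Ch^{-C}e^{C/h^2}\le L$. Integrating by parts shows that $k_U$, its first two derivatives in $t$, and its derivative in $U$ are bounded by $L(1+\|t\|)^{-d-2}$. Thus, as functions of $t$,
\begin{equation}\label{eq:kernel}
k,\quad s\,\partial_{t_0}k,\quad s^2\partial_{t_0}^2k,\quad\partial_{\log s}k,\quad\partial_Uk\qquad\text{have $L^1$ norm at most }L .
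\end{equation}
In particular, $|\psi_T|\le L$.

\begin{lemapp}[Permuted gradients]\label{lem:grad}
Let $B$ be symmetric with $B1_m=0$ and $\tr B=0$. For all $v,r\in\mathbb{R}^m$,
\begin{equation}\label{eq:bilinear}
E_\pi(v'\pi'B\pi r)^2\le C\|B\|_2^2\,\|v\|_4^2\,\|r\|_4^2 .
\end{equation}
Under Assumption \ref{a:stat}, for every $y$ and every unit vector $v=(v_1',v_2')'$ partitioned like $y$,
\begin{equation}\label{eq:grad}
E_\pi\big((\pi v)'\nabla T_i(\pi y)\big)^2\le Cm^{-1/2}s(y)^2 .
\end{equation}
If $v_1=0$, the left side is at most $w^2\|Qr\|^2/(m-1)$.
\end{lemapp}
\begin{proof}
The left side of \eqref{eq:bilinear} equals
\[
\sum_{j,k,j',k'}B_{jk}B_{j'k'}\,E_\pi\big[(\pi v)_j(\pi r)_k(\pi v)_{j'}(\pi r)_{k'}\big].
\]
The expectation depends only on the pattern of equalities among the four indices. By H\"older's inequality, it is at most $\|v\|_4^2\|r\|_4^2/m$ in absolute value. By inclusion-exclusion, the sum of $B_{jk}B_{j'k'}$ over a given pattern is a bounded integer combination of sums in which some equalities are imposed and the indices are otherwise free. Such a sum vanishes if some index is tied to no other, because $B1_m=0$. The remaining sums equal $(\tr B)^2=0$, $\|B\|_F^2$, or $\sum_jB_{jj}^2$. Each is at most $m\|B\|_2^2$, which proves \eqref{eq:bilinear}.

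Next,
\[
(\pi v)'\nabla T_i(\pi y)=(a_i+W_ix)'\pi v_1+(W_iv_2)'\pi r+v_1'\pi'B_i\pi Qr .
\]
If $1_m'a=0$, then $E_\pi(a'\pi r)^2=\|a\|^2\|Qr\|^2/(m-1)$. The first two terms therefore have second moments at most $s(y)^2/(m-1)$ and $w^2\|Qr\|^2/(m-1)$. By \eqref{eq:bilinear}, the third has second moment at most $C\|B_i\|_2^2\|Qr\|_4^2\le Cm^{-1/2}s(y)^2$.
\end{proof}

\begin{lemapp}[Deconvolution]\label{lem:deconv}
Let $\bar s(y):=(E\,s(y+\eta)^2)^{1/2}$. Then $C^{-1}\le\bar s(y)/s(y)\le C$, and for every $y$,
\[
\int\big|Ef(t;y+\eta)-\kappa_{h\bar s(y)}(t-T(y))\big|\,dt\le Lm^{-1/4}.
\]
\end{lemapp}
\begin{proof}
The first claim follows from \eqref{eq:R}. Write $Z=y+\eta$, $\bar s=\bar s(y)$, and $\zeta:=\tilde T(Z)-T(y)$, so that
\[
\zeta_i=\nabla T_i(y)'\eta+\tfrac12\big(\eta'A_i\eta-\tr(A_i\Gamma)\big).
\]
Then $E\zeta=0$ and
\[
E\zeta_i\zeta_j=\nabla T_i(y)'\Gamma\nabla T_j(y)+\tfrac12\tr(A_i\Gamma A_j\Gamma)=E[s(Z)^2U(Z)_{ij}].
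\]
Let $U_0:=\Var(\zeta)/\bar s^2$. By \eqref{eq:lip}, $\|U_0\|_2\le C$.

\medskip\noindent\textbf{Freezing the scale and the variance.} By \eqref{eq:slip} and the Poincar\'e inequality,
\[
E(s(Z)-\bar s)^2\le2\Var s(Z)\le Cw^2\sqrt m\le Cm^{-1/2}\bar s^2 .
\]
With \eqref{eq:R} and Cauchy--Schwarz, this bounds both $E|\log(s(Z)/\bar s)|$ and $E|s(Z)^2/\bar s^2-1|$ by $Cm^{-1/4}$. The second bound gives $\|U_0-EU(Z)\|_2\le Cm^{-1/4}$. The Poincar\'e inequality and \eqref{eq:lip} then give $E\|U(Z)-U_0\|_2\le Cm^{-1/4}$. By \eqref{eq:kernel},
\[
E\int\big|f(t;Z)-k(t;T(y)+\zeta,\bar s,U_0)\big|\,dt\le Lm^{-1/4}.
\]

\noindent\textbf{Replacing $\zeta$ by a normal vector.} I use a standard interpolation argument (Nourdin and Peccati, 2012). Gaussian integration by parts gives $E[\zeta_i\chi(\zeta)]=\sum_jE[\Xi_{ij}\partial_j\chi(\zeta)]$ for smooth $\chi$ with bounded derivatives, where
\[
\Xi_{ij}:=\big(\nabla T_i(y)+\tfrac12A_i\eta\big)'\Gamma\big(\nabla T_j(y)+A_j\eta\big).
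\]
Here $E\Xi=\Var\zeta$. The gradient of $\Xi_{ij}$ in $\eta$ is at most $Cw(s(y)+w\|\eta\|)$, so $\Var\Xi_{ij}\le Cw^2s(y)^2\le C\bar s^4/m$.

Let $\zeta^\circ\sim N(0,\Var\zeta)$ be independent of $\eta$, and set $\zeta^a:=\sqrt a\,\zeta+\sqrt{1-a}\,\zeta^\circ$ for $a\in[0,1]$. Then
\[
\frac{d}{da}E\chi(\zeta^a)=\frac12\sum_{i,j}E\big[(\Xi_{ij}-E\Xi_{ij})\,\partial_i\partial_j\chi(\zeta^a)\big].
\]
Take $\chi(\cdot)=k(t;T(y)+\cdot\,,\bar s,U_0)$ and integrate the absolute value over $a$ and $t$. By \eqref{eq:kernel}, replacing $\zeta$ by $\zeta^\circ$ changes the expected kernel by at most $Lm^{-1/2}$ in $L^1$. Finally, $Ek(t;T(y)+\zeta^\circ,\bar s,U_0)=\kappa_{h\bar s}(t-T(y))$ by the definition of $k_{U_0}$.
\end{proof}

\begin{lemapp}[Stability of the permutation distribution]\label{lem:stable}
Let $Z=y+e$ for any $y$ and any admissible noise $e$, and let $\bar F(q):=EF(q;Z)$. The function in \eqref{eq:test} satisfies
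\[
E\Big|\psi_T(Z)-\int\rho\big(\bar F(\Psi(t))\big)f(t;Z)\,dt\Big|\le Lm^{-1/4}.
\]
\end{lemapp}
\begin{proof}
Differentiate $F(q;z)$ in $z$ along a unit vector $v$. By \eqref{eq:lip} and \eqref{eq:kernel}, the terms arising from $s$ and $U$ are at most $Lm^{-1/4}$. By \eqref{eq:kernel} and \eqref{eq:grad}, the term arising from $\tilde T$ is at most
\[
\frac{L}{s(z)}\sum_iE_\pi\big|(\pi v)'\nabla T_i(\pi z)\big|\le Lm^{-1/4}.
\]
Thus $F(q;Z)$ has standard deviation at most $Lm^{-1/4}$ for every $q$. Because $\rho$ is Lipschitz with constant at most $L$, Cauchy--Schwarz bounds the quantity in the lemma by
\[
Lm^{-1/4}\int\big(Ef(t;Z)^2\big)^{1/2}dt .
\]
To bound the integral, let $X:=\|\tilde T(Z)-E\tilde T(Z)\|/s(y)$. Each $\tilde T_i(Z)$ is a Gaussian polynomial of degree at most two with variance at most $Cs(y)^2$, so each moment of $X$ is bounded. With $R$ as in \eqref{eq:R}, the pointwise bound on $k_U$ gives
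\[
|f(t;Z)|\le L\,R^{2d+2}(1+X)^{d+2}\,s(y)^{-d}\Big(1+\frac{\|t-E\tilde T(Z)\|}{s(y)}\Big)^{-d-2}.
\]
The integral is therefore at most $L$.
\end{proof}

\begin{lemapp}[Comparing tests]\label{lem:compare}
Let $X$ and $X'$ have continuous distributions with $1-\alpha$ quantiles $q$ and $q'$. For every $a>0$,
\[
E\big|\mathbf 1\{X>q\}-\mathbf 1\{X'>q'\}\big|\le2P\{|X-X'|>a\}+4\sup_{t}P\{t\le X\le t+a\}.
\]
\end{lemapp}
\begin{proof}
The events $\{X>q'\}$ and $\{X'>q'\}$ differ with probability at most $P\{|X-X'|>a\}+P\{|X-q'|\le a\}$. The same number bounds $|P\{X>q'\}-\alpha|$, which is the probability that the nested events $\{X>q'\}$ and $\{X>q\}$ differ.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:exact}}

\noindent\textbf{Part (i).} Apply Lemma \ref{lem:stable} with $e=\eta$, and then Lemma \ref{lem:deconv}. For every $y$, the function in \eqref{eq:test} obeys
\[
\Big|\phi_T(y)-\int\rho\big(\bar F(\Psi(t))\big)\,\kappa_{h\bar s(y)}(t-T(y))\,dt\Big|\le Lm^{-1/4}.
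\]
The integral averages $\rho$ against a probability density, so it lies in $[\delta\alpha,1-\delta(1-\alpha)]$. Since $Lm^{-1/4}=o(\delta)$, there is an $m_0$ such that
\begin{equation}\label{eq:margin}
\delta\alpha/2\le\phi_T(y)\le1-\delta(1-\alpha)/2
\end{equation}
for all $m\ge m_0$ and all $(y,T,\Omega)$. For $m<m_0$, $\phi_T$ is an average of ordinary tests. Similarity follows from Lemma \ref{lem:identity} and Proposition \ref{prop:noise}(i).

\medskip\noindent\textbf{Part (ii).} Work under $P_\nu$. Conditional on the latent permutation, $Z=\pi\nu+e$ with $e\sim N(0,I)$. Both $F(q;\cdot)$ and the law of $e$ are permutation invariant, so $F_\nu(q):=EF(q;\pi\nu+e)$ does not depend on $\pi$. Lemma \ref{lem:stable}, applied for each $\pi$, gives
\begin{equation}\label{eq:psi}
E_\nu\Big|\psi_T(Z)-\int\rho\big(F_\nu(\Psi(t))\big)f(t;Z)\,dt\Big|\le Lm^{-1/4}.
\end{equation}
Draw $\xi$ from $\kappa$ independently of $Y$. Let $X':=\Psi(T(Y)+h\bar s(Y)\xi)$, and let $F_*$ be its continuous distribution function. Since $\pi Z$ and $Z$ have the same law,
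\[
F_\nu(q)=E_\nu F(q;Z)=E_\nu\int_{\Psi(t)\le q}f(t;Z)\,dt .
\]
Lemma \ref{lem:deconv}, applied conditional on $Y$, therefore gives $\sup_q|F_\nu(q)-F_*(q)|\le Lm^{-1/4}$. Now take expectations given $Y$ inside the absolute value in \eqref{eq:psi}, and use Lemma \ref{lem:deconv} again. This yields
\[
E_\nu\big|\phi_T(Y)-E[\rho(F_*(X'))\mid Y]\big|\le Lm^{-1/4}.
\]
The variable $F_*(X')$ is uniform. Hence $\rho(F_*(X'))$ is within $2\delta$ in mean of $\mathbf 1\{X'>q'\}$, where $q'$ is the $1-\alpha$ quantile of $X'$.

It remains to compare $X'$ with $X:=\Psi(T(Y))$. The law of $X$ is continuous because $T$ is a nonconstant polynomial and $\Omega$ is positive definite. By Lemma \ref{lem:deconv} and \eqref{eq:R}, $E_\nu\bar s(Y)\le Cs(\nu)$. Markov's inequality gives $P_\nu\{|X-X'|>\sqrt h\,s(\nu)\}\le C\sqrt h$. Lemma \ref{lem:compare} completes the proof, since $Lm^{-1/4}+\delta\le C\sqrt h$. \qed

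\subsection*{Proof of Corollary \ref{cor:uniform}}

It suffices to show that $\sup_\nu\cQ_\nu(a\,s(\nu))\to0$ as $a\to0$, uniformly in $m$. Condition on the latent permutation. Constants may now depend on the bounds in the corollary.

In case (i), $s^2=\|A\|_F^2$, and $T$ is normal with covariance at least $c's^2I_d$ for some $c'>0$. So $T/s$ is the sum of a $N(0,c'I_d)$ vector and an independent vector, on which I also condition. A normal law with covariance $c'I_d$ gives mass at most $Ca$ to any shell $\{q\le\|t\|\le q+a\}$. Indeed, every $t$ has a coordinate with $|t_i|\ge\|t\|/\sqrt d$, and the part of the shell where this holds meets each line parallel to axis $i$ in length at most $2\sqrt d\,a$. The one-sided case is immediate. Thus $\cQ_\nu(a\,s(\nu))\le Ca$.

In case (ii), $s(\nu)^2=\|Q\gamma\|^2+\|Qb\|^2+m$. The conditional variance of $T$ is at least $c(\|Q\gamma\|^2+\|Qb\|^2)+c^2(m-1)$. Carbery and Wright (2001) show that any Gaussian polynomial $X$ of degree at most two satisfies $P\{|X|\le a(EX^2)^{1/2}\}\le C\sqrt a$. Applying this to $X=T\pm q$ gives $\cQ_\nu(a\,s(\nu))\le C\sqrt a$. \qed

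\subsection*{Proof of Proposition \ref{prop:tune}}

For fixed $\xi$, the index $\hat l$ is a permutation-invariant function of $Z$. Lemma \ref{lem:identity} and Proposition \ref{prop:noise}(i) therefore give $E_\nu\hat\phi=\alpha$.

Given $Z$, the total variation distance between the laws of $\hat l$ and $l^*+m^{-1/4}\xi$ is at most $m^{1/4}\|\ell(Z)-l^*\|$. Since $|\psi_{T_l}|\le L$ for all $l$, every $y$ and $l^*$ satisfy
\begin{equation}\label{eq:tune}
\big|\hat\phi(y)-E_\xi\,\phi_{T_{l^*+m^{-1/4}\xi}}(y)\big|\le Lm^{1/4}E\|\ell(y+\eta)-l^*\| .
\end{equation}
Each coordinate of $\ell$ is Lipschitz with constant $m^{-1/2}$. With $l^*=E\ell(y+\eta)$, the right side is at most $Lm^{-1/4}=o(\delta)$. Part (i) follows from \eqref{eq:margin} after enlarging $m_0$. The implication in part (ii) follows from \eqref{eq:tune} and dominated convergence in $\xi$.

Under $P_\nu$, $\ell(Z)$ has the law of $\ell(\nu+e)$ with $e\sim N(0,I)$. The variable $\exp(\ell_1(\nu+e)/2)$ is at least one and has variance at most $1/m$. Its second moment is $2+\|Qb\|^2/m-1/m$. Hence $E|\ell_1(Z)-l_1^*|=O(m^{-1/2})$. The second coordinate is handled in the same way. \qed

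\subsection*{Proof of Corollary \ref{cor:eb}}

By Proposition \ref{prop:tune}(ii), it suffices to treat nonrandom $l$ with $\omega_l^2-\sigma^2\to0$. Write $T_{EB}(\omega^2)=A(\omega^2)r$. The condition number of $AA'$ is at most that of $\Sigma$, which is at most $1/c$. By Corollary \ref{cor:uniform}(i), $\phi_{T_l}$ is asymptotically equivalent to the oracle test for $T_l$.

The statistic $\Psi(T_{EB})$ is unchanged when $G$ is replaced by $G(G'QG)^{-1/2}$, so take $DG$ to have orthonormal columns. Then $A(\omega^2)$ is Lipschitz on bounded sets, uniformly in $m$, and
\[
E_\nu\|T_l-T_{EB}(\sigma^2)\|^2\le(1+\sigma^2)\|A(\omega_l^2)-A(\sigma^2)\|_F^2\to0 .
\]
The scale $s$ is bounded away from zero, so the proof of Corollary \ref{cor:uniform} gives $\cQ_\nu(a)\le Ca$. By Lemma \ref{lem:compare}, the two oracle tests are asymptotically equivalent. \qed

\subsection*{Proof of Theorem \ref{thm:envelope}}

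\noindent\textbf{The statistic.} Expanding \eqref{eq:score} gives the form in Assumption \ref{a:stat} with $a=0$, $W=D'W_0D/\sqrt\cI$, and $B=D'B_0D/\sqrt\cI$, where
\[
W_0:=\Sigma^{-1}(I+\beta H')S^{-1},\qquad B_0:=-W_0H-H'W_0'-\beta\Sigma^{-2}.
\]
Moreover,
\[
\tfrac12\tr B_0=I_{12}-\beta I_{22}=0,\qquad\tr W_0=I_{11}-\beta I_{12}=\cI .
\]
Cauchy--Schwarz gives $I_{12}^2\le I_{11}(I_{22}-\tfrac12\tr\Sigma^{-2})$, and hence
\begin{equation}\label{eq:info}
I_{11}\ge\cI\ge I_{11}\frac{\tr\Sigma^{-2}}{2I_{22}}>0 .
\end{equation}
So Assumption \ref{a:stat} holds, and $\phi^*$ is similar by Proposition \ref{prop:tune}(i). The mean $E_\nu T^*$ is free of $\nu$. It is zero under the Gaussian null used to define $T^*$, and hence under every null.

\medskip\noindent\textbf{Orders of magnitude.} Let $\bar\tau^2:=1+\tau^2$, and let $\omega^2$ be bounded. The eigenvalues of $\Sigma$ and $S/\bar\tau^2$ are bounded above and are at least $c$, and $\|H\|_2\le1/c$. Thus $I_{11}\asymp m/\bar\tau^2$, $I_{12}=O(m/\bar\tau^2)$, and $I_{22}\asymp m$. By \eqref{eq:info},
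\begin{equation}\label{eq:orders}
\cI\asymp m/\bar\tau^2,\qquad\beta=O(\bar\tau^{-2}),\qquad w=O(\bar\tau^{-1}m^{-1/2}).
\end{equation}
The matrix $S-\bar\tau^2I$ is bounded and free of $\tau$. It follows that $\bar\tau^2W_0$, $\bar\tau^2B_0$, and $\bar\tau^2\cI/m$ are bounded Lipschitz functions of $(\omega^2,\bar\tau^{-2})$, in operator norm and uniformly in $m$. Assumption \ref{a:alt}.iii implies $\Delta\tau^2=O(\bar\tau m^{-1/2})$.

\medskip\noindent\textbf{Part (i).} Let $\Upsilon:=\Omega+\diag(\omega^2I_m,\tau^2I_m)$, and define
\[
M_1:=\begin{pmatrix}0&I_m\\I_m&0\end{pmatrix},\qquad
M_0:=\begin{pmatrix}\beta I_m&0\\0&-D'(H+H'+\beta HH')D\end{pmatrix}.
\]
Under Assumption \ref{a:alt}, $Y$ has law $P_1:=N(\bar\nu,\Upsilon+\Delta\tau^2M_1)$, where each block of $\bar\nu$ is a multiple of $1_m$. I compare it with $P_0:=N(\bar\nu,\Upsilon+\Delta\tau^2M_0)$. Because $\Upsilon\succeq c\diag(I,\bar\tau^2I)$, \eqref{eq:orders} gives
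\begin{equation}\label{eq:small}
\|\Delta\tau^2\,\Upsilon^{-1/2}M_j\Upsilon^{-1/2}\|_2=O(m^{-1/2}),\qquad j=0,1 .
\end{equation}
In particular, $P_0$ is well defined for large $m$.

Consider the rejection probability of a similar test under $N(\bar\nu,\Omega+\diag(vI,M))$, for scalar $v$ and symmetric $M$. It is real analytic on the convex open set of $(v,M)$ where the covariance is positive definite. It equals $\alpha$ when $v>0$ and $M$ is positive definite, since the law is then a null distribution. It therefore equals $\alpha$ throughout, and in particular under $P_0$. If $\sqrt m\min\{\omega^2,\tau^2\}\to\infty$, the two blocks of $\Delta\tau^2M_0$ are $o(\omega^2)$ and $o(\tau^2)$. Then $P_0$ is itself a null distribution for large $m$, and any level-$\alpha$ test rejects under it with probability at most $\alpha$.

Next I compute the distance between $P_0$ and $P_1$. Let $\mathbf D:=\diag(D,D)$, $\Upsilon_D:=\mathbf D\Upsilon\mathbf D'$, and $M_D:=\mathbf D(M_1-M_0)\mathbf D'$. Partitioned inversion gives $\Upsilon_D^{-1}\mathbf Dy=((\dot r-H'\dot x)',\dot x')'$. Substituting, the terms quadratic in $\dot x$ cancel:
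\[
\tfrac12y'\mathbf D'\Upsilon_D^{-1}M_D\Upsilon_D^{-1}\mathbf Dy=K_1-\beta K_2+\text{constant}.
\]
Taking variances under $\bar P:=N(\bar\nu,\Upsilon)$ yields $\tfrac12\tr[(\Upsilon_D^{-1}M_D)^2]=\cI$.

Let $\tilde M:=\Delta\tau^2\,\Upsilon^{-1/2}(M_1-M_0)\Upsilon^{-1/2}$. The matrix $\Pi:=\Upsilon^{1/2}\mathbf D'\Upsilon_D^{-1}\mathbf D\Upsilon^{1/2}$ is an orthogonal projection of corank two. The last identity says that $\tfrac12\|\Pi\tilde M\Pi\|_F^2=\Delta^2\tau^4\cI$. Also $0\le\|\tilde M\|_F^2-\|\Pi\tilde M\Pi\|_F^2\le4\|\tilde M\|_2^2$. Hence $\|\tilde M\|_2\to0$ and $\tfrac12\|\tilde M\|_F^2\to\lambda^2$. By \eqref{eq:small}, the same limits hold when the covariance of $P_0$ replaces $\Upsilon$ in the definition of $\tilde M$. Let $\epsilon_j$ be the eigenvalues of that matrix. Under $P_0$, for independent standard normal $\xi_j$,
\[
\log\frac{dP_1}{dP_0}=\frac12\sum_j\Big(\frac{\epsilon_j\xi_j^2}{1+\epsilon_j}-\log(1+\epsilon_j)\Big)\overset{d}{\to}N(-\lambda^2/2,\lambda^2).
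\]
The Neyman--Pearson lemma and Le Cam's third lemma give the bound $\Phi(\lambda-z_{1-\alpha})$.

\medskip\noindent\textbf{Part (ii).} Let $T^*:=T^*(\omega^2,\tau^2)$. Under both $\bar P$ and $P_1$, it is a constant plus a quadratic form in standard normals with eigenvalues $O(m^{-1/2})$. Under $\bar P$ it has mean zero and variance one. Under $P_1$ its mean is $\Delta\tau^2\tr W_0/\sqrt\cI\to\lambda$, and its variance tends to one by \eqref{eq:small}. Its limits are therefore $N(0,1)$ and $N(\lambda,1)$.

By \eqref{eq:small}, the expansion of the likelihood ratio above also applies to $dP_1/d\bar P$ along subsequences, so $P_1$ is contiguous to $\bar P$. It suffices to show that
\begin{equation}\label{eq:goal}
\bar E\,|\phi^*-\mathbf 1\{T^*>z_{1-\alpha}\}|\to0 .
\end{equation}
Under $\bar P$, the two blocks of $Z$ have i.i.d.\ normal entries with variances $1+\omega^2$ and $1+\tau^2$. Thus $\bar E\|\ell(Z)-l^*\|=O(m^{-1/2})$ for $l^*=(\log(2+\omega^2),\log(2+\tau^2))$. By Proposition \ref{prop:tune}(ii), I may replace $\phi^*$ in \eqref{eq:goal} by $\phi_{T_l}$, where $l$ is nonrandom and $l-l^*\to0$.

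Along such a sequence, $\omega_l^2-\omega^2\to0$ and $(1+\tau_l^2)/\bar\tau^2\to1$. By the Lipschitz property above, the coefficients $W$ and $B$ of $T_l-T^*$ have operator norms $o(\bar\tau^{-1}m^{-1/2})$. Both statistics have null mean zero, so $\bar E(T_l-T^*)^2\to0$.

Now write $\bar P$ as the mixture of $P_\nu$ over $\nu\sim N(\bar\nu,\diag(\omega^2I,\tau^2I))$. Since $W1_m=0$, \eqref{eq:orders} gives $Es(\nu)^2=O(1)$. For a bounded function $\chi$ with a bounded continuous derivative, let $\bar\chi(\nu):=E_\nu\chi(T_l)$. Use $\nabla T_l(\pi\nu+\varepsilon)=\nabla T_l(\pi\nu)+A\varepsilon$, where $A$ is the Hessian of $T_l$. Lemma \ref{lem:grad} and Cauchy--Schwarz give
\[
\|\nabla\bar\chi\|^2\le C\big(m^{-1/2}s(\nu)^2+w^2\big),\qquad\|\nabla_\gamma\bar\chi\|^2\le Cw^2\big(1+\|Qu\|^2/m\big).
\]
By the Poincar\'e inequality and \eqref{eq:orders},
\[
\Var\bar\chi(\nu)\le\omega^2E\|\nabla\bar\chi\|^2+\tau^2E\|\nabla_\gamma\bar\chi\|^2=O(m^{-1/2}).
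\]
Hence the law of $T_l$ under $P_\nu$ converges weakly, in probability, to its unconditional limit $N(0,1)$. It follows that $q_\nu\to z_{1-\alpha}$ and $\cQ_\nu(\sqrt h\,s(\nu))\to0$ in probability. Averaging Theorem \ref{thm:exact}(ii) over $\nu$ gives $\bar E|\phi_{T_l}-\mathbf 1\{T_l>z_{1-\alpha}\}|\to0$, and \eqref{eq:goal} follows.

\medskip\noindent\textbf{Part (iii).} The fourth-moment bound gives $\sigma^2=O(1)$. By Proposition \ref{prop:tune}(ii), take $l$ nonrandom with $\omega_l^2-\sigma^2\to0$ and $\bar\tau^2:=1+\tau_l^2\sim\|Q\gamma\|^2/m\to\infty$. Then $\bar\tau^2W_0=\Sigma^{-1}+o(1)$ and $\bar\tau^2B_0=O(1)$ in operator norm, with $\Sigma$ evaluated at $\sigma^2$. Write
\[
\bar\tau^2\sqrt\cI\,T_l=\gamma'D'\Sigma^{-1}Dr+r'D'(\bar\tau^2W_0-\Sigma^{-1})D\gamma+X,
\]
where $X$ collects the terms that do not involve $\gamma$. All three terms have mean zero under $P_\nu$. The second has variance $o(\|Q\gamma\|^2)$. The term $X$ is a constant plus a quadratic form in $(\pi Qb,\varepsilon)$ with bounded operator norm. Its variance is $O(m+\|Qb\|^2+\|Qb\|_4^4)=O(m)$, using \eqref{eq:bilinear} for the part quadratic in $b$.

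Dividing by $(\gamma'D'\Sigma^{-1}D\gamma)^{1/2}\asymp\|Q\gamma\|$ and using \eqref{eq:orders} gives
\[
T_l=c_m\big(T_{EB}(\sigma^2)+o_p(1)\big),\qquad c_m\asymp1 .
\]
The statistic $T_{EB}(\sigma^2)$ has an independent Gaussian component with variance bounded away from zero, so its density is bounded. Also $s(\nu)=O(1)$ for $T_l$. Therefore $\cQ_\nu(\sqrt h\,s(\nu))\to0$. By Theorem \ref{thm:exact}(ii), $\phi_{T_l}$ is asymptotically equivalent to the oracle test for $T_l$. By Lemma \ref{lem:compare}, that test is asymptotically equivalent to the oracle test for $T_{EB}(\sigma^2)$. \qed

\end{document}
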